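# A short convergence proof for modulus-based matrix splitting methods for implicit complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the convergence theorems of Wang, Cao and Shi (J. Inequal. Appl. 2018:2) for the modulus-based matrix splitting method for implicit complementarity problems. The positive-definite case and the $H_+$-matrix case both follow from one scalar estimate. A matrix identity replaces the spectral analysis in the first case and weakens its hypotheses. Like the original proofs, ours uses a Lipschitz bound valid at the iterates, sufficiently many inner steps and, in the $H_+$-matrix case, positivity of the denominator in the convergence condition. Examples show that none of these can be omitted. Existence of a solution, which the original paper assumes, is proved when the Lipschitz bound is global.

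**MSC:** 65F10; 90C33

**Keywords:** implicit complementarity problem; matrix splitting; modulus-based iterative method; convergence

## 1 Introduction

Given $A\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$ and a mapping $m:\mathbb R^n\to\mathbb R^n$, the implicit complementarity problem (ICP) asks for $u\in\mathbb R^n$ such that

$$u-m(u)\ge0,\qquad Au+q\ge0,\qquad (u-m(u))^T(Au+q)=0. \tag{1.1}$$

The choice $m=0$ gives the linear complementarity problem (LCP). An early iterative method for (1.1) was analyzed by Pang [1].

Modulus iterations were developed for the LCP; see Dong and Jiang [2] and, for the modulus-based matrix splitting (MMS) method, Bai [3]. Hong and Li [4] carried the MMS method over to (1.1) as an inner-outer iteration. Wang, Cao and Shi [5] gave a spectral radius criterion for its convergence, followed by their two main theorems, for positive-definite matrices and for $H_+$-matrices. Later papers study two-step variants [6, 7] and other modified iterations [8–10]. For the original method with a general splitting, we know of no proof of these theorems other than that in [5].

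That proof builds a nonnegative matrix which bounds a whole outer step, and estimates its spectral radius as the number of inner steps grows. It relies on two convergence results of Bai and, in the positive-definite case, on piecewise eigenvalue formulas. We prove the two main theorems without any of this, by three observations.

- Taking norms at the outset leaves a scalar recurrence, which serves both cases.
- The three coefficient matrices of the inner iteration add up to the identity. Hence the usual Lipschitz bound $\eta$ of the inner iteration also controls its dependence on $m$. This gives the sufficient condition $\eta+2\lambda<1$, where $\lambda$ is the Lipschitz bound for $m$. No symmetry or definiteness is involved.
- The contraction property of the inner iteration need not be imported from [3]. In the positive-definite case, the hypothesis on $\lambda$ turns the crude bound $\eta<3$ into $\eta<1$. In the $H_+$-matrix case, it comes from the positive denominator in that hypothesis.

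The proofs in [5] use three conditions that their statements leave out: the Lipschitz bound on $m$ applies at the iterates, the number of inner steps is large enough (in the two main theorems), and the denominator just mentioned is positive. We state these conditions explicitly. Section 4.3 shows that the theorems are false without them. We impose no other restriction.

The error relations (4.3) below are those of [5], rescaled, and the use of $\eta$ comes from the LCP analysis in [3]. The principle that enough inner steps preserve the convergence of an outer iteration is classical; see Nichols [11]. The simplification lies in the passage from the error relations to the theorems.

Section 2 fixes notation, and Section 3 describes the method. The convergence theorems are proved in Section 4, and Section 5 concludes.

## 2 Preliminaries

Inequalities and absolute values of vectors and matrices are entrywise. We write $\mathbf 1=(1,\dots,1)^T$ and $y_\pm=(|y|\pm y)/2$. The maps $y\mapsto|y|$ and $y\mapsto y_+$ are nonexpansive in each component. The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm, and $\rho$ denotes the spectral radius. For vectors and for matrices, $|X|\le Y$ implies $\|X\|\le\|Y\|$.

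The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$. We call $A$ an $H_+$-matrix if its diagonal is positive and $\langle A\rangle^{-1}$ exists and is nonnegative. A splitting is a representation $A=F-G$ with $F$ nonsingular. It is $H$-compatible if $\langle A\rangle=\langle F\rangle-|G|$.

The next lemma is a form of Ostrowski's classical inequality [12], with the standard proof. It is needed only in Section 4.2.

**Lemma 2.1** *Let $A=F-G$ be an $H$-compatible splitting of an $H_+$-matrix, and let $\Omega$ be a positive diagonal matrix. Then $\Omega+F$ and $K=\Omega+\langle F\rangle$ are nonsingular, and $|(\Omega+F)^{-1}|\le K^{-1}$.*

*Proof* The vector $d=\langle A\rangle^{-1}\mathbf 1$ is positive, and $Kd\ge\mathbf 1$. Suppose that $Kz\ge0$ but $z\not\ge0$. Take the least $t>0$ with $z+td\ge0$. Some component $i$ of $z+td$ vanishes, so $(K(z+td))_i\le0$, contrary to $K(z+td)\ge t\mathbf 1$. Thus $Kz\ge0$ implies $z\ge0$, so $K^{-1}$ exists and is nonnegative.

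Next, $f_{ii}>0$, since otherwise $a_{ii}=f_{ii}-g_{ii}\le|g_{ii}|-|f_{ii}|=-a_{ii}$. The triangle inequality therefore gives $K|z|\le|(\Omega+F)z|$. Hence $|z|\le K^{-1}|(\Omega+F)z|$ for all $z$, which proves the lemma. □

## 3 The modulus-based matrix splitting iteration method for ICP

Let $A=F-G$ be a splitting, let $\gamma>0$, and let $\Omega$ be a positive diagonal matrix such that $M=\Omega+F$ is nonsingular. Put

$$V=\{v: v-m(v)\ge0,\ Av+q\ge0\},\qquad h(u)=u-m(u)-\Omega^{-1}(Au+q).$$

We omit the stopping test, since we study the infinite sequence of iterates.

**Method 3.1** ([4]; [5, Method 3.2]) *Choose $u^{(0)}\in V$. For $k=0,1,\dots$, perform the following outer step, with $\ell=\ell_k\ge1$ inner steps.*

1. *Set $x^{(0)}=\frac\gamma2h(u^{(k)})$.*
2. *For $j=0,\dots,\ell-1$, solve*
$$Mx^{(j+1)}=Gx^{(j)}+(\Omega-A)|x^{(j)}|-\gamma Am(u^{(k)})-\gamma q.$$
3. *Set $u^{(k+1)}=\frac1\gamma(|x^{(\ell)}|+x^{(\ell)})+m(u^{(k)})$.*

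Define

$$B=2M^{-1}A,\qquad C=M^{-1}(\Omega-F),\qquad D=2M^{-1}G.$$

Since $2A+(\Omega-F)+2G=M$, we have

$$B+C+D=I. \tag{3.1}$$

Let $f(y)=C|y|+Dy_+$ and $T_u(y)=f(y)-Bm(u)-2M^{-1}q$. In the variable $y=2x/\gamma$, an outer step $u\mapsto u'$ reads

$$y^{(0)}=h(u),\qquad y^{(j+1)}=T_u(y^{(j)}),\qquad u'=y^{(\ell)}_++m(u). \tag{3.2}$$

The usual modulus reformulation [3, 4] takes the following form.

**Lemma 3.1** *If $u$ solves (1.1), then $y=h(u)$ satisfies*

$$y=T_u(y),\qquad u=y_++m(u). \tag{3.3}$$

*Conversely, if (3.3) holds for some $y$, then $u$ solves (1.1).*

*Proof* Expanding gives $M(T_u(y)-y)=2[\Omega y_--A(y_++m(u))-q]$. So (3.3) says that $u-m(u)=y_+$ and $\Omega^{-1}(Au+q)=y_-$. Two vectors are the positive and negative parts of their difference exactly when they are nonnegative and have disjoint supports. □

## 4 Convergence analysis

Following [5], we assume that (1.1) has a solution $u^*$ and that, for some matrix $N\ge0$,

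$$|m(u)-m(v)|\le N|u-v|\qquad\text{for all }u,v\in W. \tag{4.1}$$

Here $W$ is any set containing $V$ and the iterates $u^{(k)}$, for example $\mathbb R^n$. Invertibility of $u\mapsto u-m(u)$ is not needed. Put

$$\lambda=\|N\|,\qquad \Theta=I+|\Omega^{-1}A|+N,\qquad\theta=\|\Theta\|.$$

Part (a) of the next theorem yields both main theorems. Part (b) is [5, Theorem 4.1]. It follows from the same relations, as in [5], but the main theorems do not depend on it.

**Theorem 4.1**

(a) *Let $f$ be Lipschitz with constant $\alpha<1$, let $\|B\|\le\beta$, and suppose that*

$$\kappa:=\Bigl(\frac{\beta}{1-\alpha}+1\Bigr)\lambda<1. \tag{4.2}$$

*Choose $J\ge1$ with $\kappa+\alpha^J\theta<1$. Then $u^*$ is the only solution of (1.1), and Method 3.1 converges to it from every $u^{(0)}\in V$, provided that all $\ell_k\ge J$.*

(b) *The same conclusion holds with a fixed number $\ell_k=\ell$ of inner steps if $\rho(Z)<1$, where*

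$$Z=\delta_1^\ell\Theta+\Bigl(2\sum_{i=0}^{\ell-1}\delta_1^i\delta_2+I\Bigr)N,\qquad \delta_1=|C|+|D|,\qquad\delta_2=|M^{-1}F|(I+|F^{-1}G|).$$

*Proof* Consider an outer step from $u\in W$. Put $y^*=h(u^*)$ and $b=m(u)-m(u^*)$. By (3.2) and Lemma 3.1,

$$\begin{aligned}
y^{(0)}-y^*&=(I-\Omega^{-1}A)(u-u^*)-b,\\
y^{(j+1)}-y^*&=f(y^{(j)})-f(y^*)-Bb,\\
u'-u^*&=y^{(\ell)}_+-y^*_++b.
\end{aligned}\tag{4.3}$$

(a) With $r=\|u-u^*\|$ and $e_j=\|y^{(j)}-y^*\|$, these relations give

$$e_0\le\theta r,\qquad e_{j+1}\le\alpha e_j+\beta\lambda r,\qquad\|u'-u^*\|\le e_\ell+\lambda r.$$

By induction, $e_j\le\bigl(\alpha^j\theta+\frac{\beta\lambda}{1-\alpha}\bigr)r$. Hence, for $\ell\ge J$,

$$\|u'-u^*\|\le(\kappa+\alpha^J\theta)\|u-u^*\|.$$

This proves convergence. It also proves uniqueness, because any solution $u$ lies in $V$ and has $u'=u$ by Lemma 3.1.

(b) Take absolute values in (4.3) instead of norms. Since $|f(y)-f(y^*)|\le\delta_1|y-y^*|$ and $|B|=2|M^{-1}F(I-F^{-1}G)|\le2\delta_2$, induction gives

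$$|y^{(j)}-y^*|\le\Bigl(\delta_1^j\Theta+2\sum_{i=0}^{j-1}\delta_1^i\delta_2N\Bigr)|u-u^*|.$$

Thus $|u'-u^*|\le Z|u-u^*|$. As $Z^k\to0$, we conclude as in (a). □

### 4.1 The case of a positive-definite matrix

The second assertion below is [5, Theorem 4.2].

**Theorem 4.2** *Let $\eta=\|(\Omega+F)^{-1}(\Omega-F)\|+2\|(\Omega+F)^{-1}G\|$, and suppose that*

$$\eta+2\lambda<1. \tag{4.4}$$

*Then there is a $J$ such that Method 3.1, with all $\ell_k\ge J$, converges to the unique solution of (1.1) from every $u^{(0)}\in V$.*

*In particular, this holds in the following situation. The matrix $A$ is positive-definite, $F$ is symmetric positive-definite with extreme eigenvalues $\mu_{\min}$ and $\mu_{\max}$, $\Omega=\omega I$ with $\omega>0$, and $\lambda<\frac{1-\eta}{3-\eta}$. Moreover, with $\tau=\|F^{-1}G\|$, one of these cases occurs:*

1. *$\tau^2\mu_{\max}<\mu_{\min}$ and $\tau\mu_{\max}<\omega<\sqrt{\mu_{\min}\mu_{\max}}$;*
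2. *$\tau<1$, $\tau^2\mu_{\max}<\mu_{\min}<\tau\mu_{\max}$ and $\sqrt{\mu_{\min}\mu_{\max}}<\omega<\frac{(1-\tau)\mu_{\min}\mu_{\max}}{\tau\mu_{\max}-\mu_{\min}}$;*
3. *$\tau\mu_{\max}\le\mu_{\min}$ and $\omega\ge\sqrt{\mu_{\min}\mu_{\max}}$.*

*Proof* The map $f$ is Lipschitz with constant $\|C\|+\|D\|=\eta$, and (3.1) gives $\|B\|\le1+\eta$. So Theorem 4.1(a) applies with $\kappa=2\lambda/(1-\eta)<1$.

For the second assertion, all three cases give $\tau\mu_{\max}\le\omega$; in the last two, $\sqrt{\mu_{\min}\mu_{\max}}$ lies between these numbers. Thus $\|G\|\le\|F\|\tau\le\omega$, and $\|M^{-1}\|\le1/\omega$ gives $\|D\|\le2$. Also $\|C\|<1$, because $C$ is symmetric with eigenvalues of the form $(\omega-\mu)/(\omega+\mu)$, $\mu>0$. Hence $\eta<3$. Now $0\le\lambda<\frac{1-\eta}{3-\eta}$ forces $\eta<1$, and so $2\lambda\le(3-\eta)\lambda<1-\eta$. This is (4.4). □

**Remark 4.1** Avoiding $Z$ also closes a gap. Estimate (4.12) of [5] uses $\|\delta_1\|\le\eta$, but taking absolute values can increase the norm of a matrix. For example, let $m=0$, $N=0$, $\omega=1$ and

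$$A=F=\begin{pmatrix}1&-2\\-2&5\end{pmatrix},\qquad\text{so that}\qquad C=\frac12\begin{pmatrix}1&1\\1&-1\end{pmatrix},\quad D=0.$$

Case 3 of Theorem 4.2 applies, with $\eta=1/\sqrt2$. Yet $Z\ge|C|^\ell$ and $\rho(|C|)=1$, so $\rho(Z)\ge1$ for every $\ell$.

### 4.2 The case of an $H_+$-matrix

The next result is [5, Theorem 4.3], with the sign of the denominator made explicit. The further hypothesis $\Omega\ge\frac12\operatorname{diag}(F)$ made there is not needed.

**Theorem 4.3** *Let $A=F-G$ be an $H$-compatible splitting of an $H_+$-matrix, and put*

$$\psi_1=(\Omega+\langle F\rangle)^{-1}(2|G|+|\Omega-F|),\qquad\psi_2=(\Omega+\langle F\rangle)^{-1}|F|(I+|F^{-1}G|).$$

*Suppose that*

$$\|\psi_1\|<1\qquad\text{and}\qquad\Bigl(\frac{2\|\psi_2\|}{1-\|\psi_1\|}+1\Bigr)\lambda<1. \tag{4.5}$$

*Then there is a $J$ such that Method 3.1, with all $\ell_k\ge J$, converges to the unique solution of (1.1) from every $u^{(0)}\in V$.*

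*Proof* Lemma 2.1 and $A=F(I-F^{-1}G)$ give $|C|+|D|\le\psi_1$ and $|B|\le2\psi_2$. In particular, $|f(y)-f(z)|\le\psi_1|y-z|$. Apply Theorem 4.1(a) with $\alpha=\|\psi_1\|$ and $\beta=2\|\psi_2\|$. □

### 4.3 The role of the assumptions

The convergence proofs are now complete. We first add that solvability is automatic under a global Lipschitz bound.

**Proposition 4.1** *If (4.1) holds with $W=\mathbb R^n$, then the existence of $u^*$ follows from the other hypotheses in each of Theorems 4.1–4.3.*

*Proof* By Lemma 3.1, it suffices to solve (3.3) under the hypotheses of Theorem 4.1.

In case (a), choose $t$ with $\beta\lambda/(1-\alpha)<t<1-\lambda$. In the norm $\max\{\|y\|/t,\|u\|\}$, the map $(y,u)\mapsto(T_u(y),\,y_++m(u))$ has Lipschitz constant at most $\max\{\alpha+\beta\lambda/t,\ t+\lambda\}<1$. Its fixed point solves (3.3).

In case (b), let $\Phi(y,u)=(T_u^\ell(y),\,(T_u^\ell(y))_++m(u))$. Suppose that two arguments differ entrywise by at most a vector $d$ in each block. The induction in Theorem 4.1(b), together with $\Theta\ge I$, shows that their images differ by at most $Zd$ in each block. So a power of $\Phi$ is a contraction in the maximum norm, and $\Phi$ has a fixed point $(y,u)$. Both $y$ and $T_u(y)$ are fixed by $T_u^\ell$. Therefore $|T_u(y)-y|\le\delta_1^\ell|T_u(y)-y|\le Z|T_u(y)-y|$, which forces $T_u(y)=y$. □

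The following examples concern the three conditions that [5] uses only in its proofs. In each example, $u\mapsto u-m(u)$ is invertible and a solution exists.

**Example 4.1** (No fixed number of inner steps suffices for all data) Fix $\ell\ge1$. By continuity, there is a $g\in(0,\frac12)$ with $(\frac{1+4g}{3})^\ell(1+2g)=1$. Take

$$F=I,\quad\Omega=\tfrac12I,\quad G=\begin{pmatrix}0&g\\g&0\end{pmatrix},\quad m=0,\quad N=0,\quad q=-A\mathbf 1.$$

Then $u^*=y^*=\mathbf 1$ and $\eta=\|\psi_1\|=(1+4g)/3<1$. The hypotheses of Theorem 4.2 (case 1) and of Theorem 4.3 hold, as does $\Omega\ge\frac12\operatorname{diag}(F)$.

Near $u^*$ all inner iterates are positive, so an outer step multiplies the error by $(\frac43G-\frac13I)^\ell(2G-I)$. This symmetric matrix has norm $1$, and it has eigenvalue $\pm1$ on $(1,-1)^T$. Hence the iterates starting at $\mathbf 1+\varepsilon(1,g)^T\in V$, with small $\varepsilon>0$, do not tend to $u^*$.

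**Example 4.2** (A Lipschitz bound on $V$ alone does not suffice) Let $n=1$ and $A=F=\Omega=q=1$. Let $m(u)=-u/4$ for $u\ge0$ and $m(u)=-4u$ for $u<0$. Then $u^*=0$, and the Lipschitz bound holds on $V=[0,\infty)$ with $N=\frac14$. We have $\eta=\psi_1=0$ and $\psi_2=Z=\frac12$, so the numerical conditions of all three theorems hold. However, $u'=\max\{-1,m(u)\}$, and the iterates starting at $1$ alternate between $1$ and $-\frac14$.

**Example 4.3** (The denominator in (4.5) must be positive) Take

$$F=\Omega=N=I,\quad G=\begin{pmatrix}0&2\\0&0\end{pmatrix},\quad m(u)=-u,\quad q=\mathbf 1.$$

This is an $H$-compatible splitting of an $H_+$-matrix, with $\Omega\ge\frac12\operatorname{diag}(F)$ and $u^*=0$. Since $\|\psi_1\|=2$ and $\|\psi_2\|\ge1$, the second inequality in (4.5) holds, with a negative left side. The second coordinate obeys $u_2'=\max\{-1,-u_2\}$. From $u^{(0)}=\mathbf 1\in V$, it alternates between $1$ and $-1$.

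## 5 Conclusions

Under the conditions used in their original proofs, the two main convergence theorems of [5] follow from one scalar recurrence, with no appeal to the convergence theory of the LCP. In the positive-definite case, identity (3.1) raises the admissible bound on $\lambda$ from $(1-\eta)/(3-\eta)$ to $(1-\eta)/2$, and the resulting condition applies to any splitting with $\Omega+F$ nonsingular. In the $H_+$-matrix case, condition (4.5) suffices without a separate lower bound on $\Omega$.
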